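# The Price of Plugging In: Sharp Bounds on Pareto Frontiers from Miscalibrated Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who balances profit against welfare often thresholds a weighted sum of two predicted scores. Rolf et al. (2020) showed that these plug-in policies trace the best attainable Pareto frontier when the scores are calibrated. We determine how much of that frontier survives without calibration, when the weights may be retuned.

Suppose the predicted scores have a symmetric, log-concave, totally positive density, and each is miscalibrated through an arbitrary odd nondecreasing function. Then for every score-based policy, a single plug-in policy obtains at least $1-1/e$ of its profit and of its welfare. The same constant holds for Gaussian true scores with symmetric log-concave additive errors. There, negative weights are allowed if the scores are negatively correlated or the errors are dependent. One example shows that $1-1/e$ is optimal in both settings.

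For $k$ independent mean-zero objectives with arbitrary distributions and independent additive errors, we find the worst-case fraction of weighted utility retained. It is exactly $1/(2k)$ for symmetric unimodal errors, and $(1+o(1))\sqrt{\log k/(\pi k)}$ for Gaussian errors.

## 1 Introduction

In lending, content recommendation and the targeting of aid, decisions are made by combining predictions of several outcomes. The predictions usually come from separate models. Each may rank individuals well while misstating how much is at stake for them. This is harmless for one objective if the sign of the score is right. With two objectives the magnitudes matter, because they decide which objective prevails in a conflict.

Rolf et al. (2020) study this problem for profit and welfare. They show that the best policies based on predicted scores threshold a weighted sum of conditional expectations. They propose *plug-in* policies, which use the predicted scores directly, as the practical alternative. The two families coincide for calibrated scores (their Corollary 4.2).

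Without calibration, their guarantees compare the plug-in policy to an oracle that knows the true scores (their Propositions 4.3 and 4.4). These bounds become vacuous as the errors grow. They do not separate the loss caused by uninformative scores, which no policy avoids, from the loss caused by plugging in.

In this paper we isolate the second loss. We compare the plug-in frontier with the optimal frontier for the same predicted scores, and obtain guarantees that do not depend on the size of the errors.

| Setting | Worst-case fraction retained | Result |
|---|---|---|
| Two symmetric, log-concave, totally positive predicted scores, each with odd monotone miscalibration | $1-1/e$ | Theorems 4.1, 5.1 |
| Two centered Gaussian true scores, symmetric log-concave errors, signed weights | $1-1/e$ | Theorems 4.3, 5.1 |
| $k$ independent mean-zero true scores, independent symmetric unimodal errors | $1/(2k)$ | Theorem 6.1 |
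| $k$ independent mean-zero true scores, independent Gaussian errors | $(1+o(1))\sqrt{\log k/(\pi k)}$ | Theorem 6.2 |

The example that limits the first two rows lies within the Gaussian model of Rolf et al. We also give the best possible form of their bound for that model, and show that its sub-Gaussian assumption alone guarantees no positive fraction.

## 2 Related Work

### 2.1 Multi-objective Learning and Calibration

The closest work is that of Rolf et al. (2020), whose policy classes we adopt. Later work bounds the statistical error of learned Pareto sets (Súkeník and Lampert, 2022), including sets built from separately estimated objectives (Wegel et al., 2025). Omniprediction trains a predictor to serve many decision problems (Gopalan et al., 2022). Hu and Wu (2024) measure the miscalibration of a scalar forecast by the additive loss it causes to decisions. We hold the predictors fixed and allow them to be far from calibrated. We know of no earlier sharp multiplicative comparison of the two frontiers.

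### 2.2 Selection from Noisy Scores

Linear selection indices go back to Smith (1936) and Hazel (1943), and the optimality of selecting on conditional means to Cochran (1951). Lu and Smits (2026) study how noise degrades threshold selection on one score. Mahdian et al. (2023) and Azizzadenesheli et al. (2023) analyze simple rules for choosing one item from many noisy observations. Their difficulty is comparing different items, whereas ours is combining different objectives for one individual.

### 2.3 Sources of the Techniques

Theorem 4.1 reduces to choosing between two quantities by comparing rescaled signals. This resembles the use of linear boosts in place of virtual values in auctions (Golrezaei et al., 2021).

Theorem 4.3 starts from Tweedie's formula (see Efron, 2011), with the roles of signal and noise exchanged. Up to linear maps, its two frontiers bound the projection body of a density (Zhang, 1999) and one of the bodies of Ball (1988). Comparing such bodies through a level set is an idea found in Klartag and Milman (2005).

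The example in Theorem 6.2 is the familiar contrast between sum tests and maximum tests (Addario-Berry et al., 2010). The matching guarantee normalizes by truncated moments in the manner of Klass (1980).

## 3 Problem Setting: Optimal and Plug-in Frontiers

An individual has integrable true scores $Y=(p,w)$ and predicted scores $X=(X_P,X_W)$. A *score-based policy* is a measurable map $\tau:\mathbb R^2\to[0,1]$ giving the probability of selection. Its utilities are
$$U(\tau)=(U_P(\tau),U_W(\tau))=\mathbb E[Y\tau(X)],\qquad U_\alpha=(1-\alpha)U_P+\alpha U_W .$$
For $\alpha\in[0,1]$, the utility $U_\alpha$ is maximized by
$$\tau^{\rm opt}_\alpha=\mathbb I\big((1-\alpha)\,\mathbb E[p\mid X]+\alpha\,\mathbb E[w\mid X]\ge0\big).$$

**Definition 3.1 (Linear and plug-in policies).** For $a\ne0$, the *linear policy* $\tau_a$ is $\mathbb I(a\cdot X\ge0)$. It is a *plug-in policy* if $a$ has nonnegative entries. We write $\tau^{\rm plug}_\alpha=\tau_{(1-\alpha,\alpha)}$.

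The scores are *calibrated* if $\mathbb E[Y\mid X]=X$. They have *additive errors* if $X=Y+Z$ with $Z$ independent of $Y$. With finite variances, nonconstant additive errors exclude calibration, since they increase variance and conditioning cannot. In particular, the simulated scores in Section 5.1 of Rolf et al. are not calibrated, although the first of those simulations is described that way.

We call a density *symmetric* if $q(-x)=q(x)$. It is *totally positive* if $q(x\vee x')\,q(x\wedge x')\ge q(x)\,q(x')$, where $\vee$ and $\wedge$ act coordinatewise. Product densities are totally positive, as are bivariate normal densities with nonnegative correlation. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

We use two standard facts.

- **(F1)** Marginals and convolutions of log-concave functions are log-concave. In particular, a log-concave density on $\mathbb R$ has a log-concave survival function (Prékopa, 1973).
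- **(F2)** If $(X,Y)$ has a totally positive density, then $\mathbb E[Y_i\mid X=x]$ is nondecreasing in $x$. Products of totally positive functions are totally positive, and so is $(x,y)\mapsto f(x-y)$ for log-concave $f$ on $\mathbb R$ (Karlin and Rinott, 1980).

## 4 Pareto Frontiers without Calibration

### 4.1 Monotone Miscalibration

Our first assumption concerns only the predicted scores, so it can be examined without outcome data.

**Assumption 1.** $X$ has a symmetric, log-concave, totally positive density.

The second says that the scores would become calibrated if each were transformed by an odd monotone function.

**Assumption 2.** There are odd nondecreasing functions $\mu_P,\mu_W$ with $\mathbb E[p\mid X]=\mu_P(X_P)$ and $\mathbb E[w\mid X]=\mu_W(X_W)$.

Calibration is the case in which both functions are the identity. We allow them to be discontinuous and arbitrarily far from it.

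**Theorem 4.1 (Price of miscalibration).** Under Assumptions 1 and 2, for every score-based policy $\tau$ there is an $\alpha\in[0,1]$ such that
$$U_P(\tau^{\rm plug}_\alpha)\ge(1-1/e)\,U_P(\tau)\quad\text{and}\quad U_W(\tau^{\rm plug}_\alpha)\ge(1-1/e)\,U_W(\tau).$$
The parameter $\alpha$ can be chosen to depend only on $\tau$ and the law of $X$.

Thus the plug-in curve dominates the optimal frontier scaled by $1-1/e\approx0.632$. The weights must be retuned, because rescaling one predicted score preserves both assumptions and changes the meaning of $\alpha$. The proof is in Appendix A.1.

**Corollary 4.2.** The conclusion of Theorem 4.1 holds if $X=Y+Z$, where $p,w,Z_P,Z_W$ are independent and have symmetric log-concave densities.

*Proof.* Assumption 1 follows from independence and (F1). By independence, each conditional mean depends only on its own score. It is odd by symmetry and nondecreasing by (F2). ∎

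### 4.2 Correlated Gaussian Scores

When the true scores are correlated and the errors are additive, each predicted score is informative about both objectives. Assumption 2 then fails in general. For Gaussian true scores, a different argument gives the same constant.

**Theorem 4.3 (Gaussian scores).** Let $Y\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Let $X=Y+Z$, where $Z$ is independent of $Y$ and has a symmetric log-concave density on $\mathbb R^2$.

1. For every score-based policy $\tau$ with $U(\tau)\ne0$, there is a linear policy $\tau_a$ with $U(\tau_a)=t\,U(\tau)$ for some $t\ge1-1/e$.
2. If $\operatorname{Cov}(p,w)\ge0$, the two errors are independent, and $\tau=\tau^{\rm opt}_\alpha$, then $\tau_a$ can be taken to be a plug-in policy.

The proof is in Appendix A.2.

## 5 Examples

We give three examples. The first shows that $1-1/e$ cannot be improved. The other two show that no positive constant remains if total positivity is dropped from Theorem 4.1, or if log-concavity is replaced by sub-Gaussianity in the plug-in guarantee for Gaussian scores.

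### 5.1 Tightness of the Constant

**Theorem 5.1.** For every $c>1-1/e$, there are independent centered Gaussian true scores and independent, bounded, symmetric log-concave errors with the following property. At $\alpha=1/(e-1)$, every policy $\mathbb I(a\cdot X\ge t)$, with $a\ne0$ and $t\in\mathbb R$, has $\alpha$-utility below $c\,U_\alpha(\tau^{\rm opt}_\alpha)$.

This instance satisfies the hypotheses of both theorems in Section 4. Their constant is therefore optimal even if negative weights, intercepts and lotteries over such policies are allowed.

*Proof.* Let $Y\sim\mathcal N(0,\sigma^2I)$. Let $Z_P$ be uniform on $[-1,1]$. Let $Z_W$ have density $De^{-|z|}$ on $[-T,T]$, where $D=1/(2-2e^{-T})$. Gaussian integration by parts gives
$$\mathbb E\big[Y\,\mathbb I(a\cdot X\ge t)\big]=\sigma^2\,a\,f_{a\cdot X}(t),\tag{1}$$
where $f_V$ denotes the density of $V$.

*Linear policies.* We have $f_{a\cdot X}(t)\le\sup f_{a\cdot Z}=f_{a\cdot Z}(0)$, and the law of $a\cdot Z$ does not depend on the signs of the entries of $a$. Scale so that $(|a_1|,|a_2|)=(r,1)$. The cases with a zero entry are covered by the limits $r\to0$ and $r\to\infty$. Then
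$$f_{a\cdot Z}(0)\le D\,\mathbb Ee^{-r|Z_P|}=D\,\frac{1-e^{-r}}r,$$
and so
$$(e-1)U_\alpha=(e-2)U_P+U_W\le\sigma^2D\,g(r),\qquad g(r)=(1-e^{-r})\Big(e-2+\frac1r\Big).$$
The derivative is $g'(r)=e^{-r}\big[e-2-(e^r-1-r)/r^2\big]$. The bracket is decreasing and vanishes at $r=1$. Hence $g\le g(1)=(e-1)(1-1/e)$, and $U_\alpha\le\sigma^2D(1-1/e)$.

*A nonlinear policy.* Follow the sign of $X_P$ when $|X_P|>1-\delta$, and the sign of $X_W$ otherwise. By symmetry, independence and (1),
$$U_P=\sigma^2f_{X_P}(1-\delta),\qquad U_W=\sigma^2f_{X_W}(0)\,\mathbb P(|X_P|\le1-\delta).$$
As $\sigma\to0$, the vector $U/\sigma^2$ tends to $\big(\tfrac12,(1-\delta)D\big)$. Taking $\delta$ small and $T$ large brings both coordinates, and $D$ itself, arbitrarily close to $\tfrac12$. ∎

In this example the profit score is informative only near the ends of its range, while the welfare score is about equally informative everywhere. The nonlinear policy gives each objective nearly all that it could obtain alone.

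### 5.2 Negatively Correlated Predictions

Let $X_P,X_W$ be jointly normal, centered, with unit variances and $\operatorname{Var}(X_P+X_W)=N^{-4}$. Let $p=X_P+\sin(NX_P)/N$ and $w=X_W$. Every hypothesis of Theorem 4.1 holds except total positivity. For any policy,
$$2U_{1/2}(\tau)=N^{-1}\,\mathbb E[\sin(NX_P)\,\tau(X)]+O(N^{-2}).$$

For a linear policy, $h(x)=\mathbb E[\tau\mid X_P=x]$ is monotone with values in $[0,1]$. So $h\varphi$ has total variation at most $3\varphi(0)$, and integration by parts gives $U_{1/2}=O(N^{-2})$ uniformly. The policy $\mathbb I(\sin(NX_P)>0)$ has $U_{1/2}=\Theta(N^{-1})$. The ratio tends to zero as $N\to\infty$.

### 5.3 Sub-Gaussian Errors

Example 1 of Rolf et al. has centered Gaussian true scores. Its additive errors have mean zero, may depend on each other, and are sub-Gaussian with parameters $s_P,s_W$. Let $y=(1-\alpha)p+\alpha w$ have variance $\sigma_y^2>0$. The oracle's $\alpha$-utility is $\sigma_y\varphi(0)$. The following is the best possible form of their Proposition 4.4.

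**Proposition 5.2.** Over all such errors,
$$\min\,U_\alpha(\tau^{\rm plug}_\alpha)=\sigma_y\varphi(0)\exp\Big(-\frac{((1-\alpha)s_P+\alpha s_W)^2}{2\sigma_y^2}\Big).$$

*Proof.* Put $z=(1-\alpha)Z_P+\alpha Z_W$. Conditioning on $z$ gives
$$\mathbb E[y\,\mathbb I(y\ge-z)]=\sigma_y\varphi(0)\,\mathbb Ee^{-z^2/(2\sigma_y^2)}.$$
A sub-Gaussian parameter bounds the standard deviation, so $(\mathbb Ez^2)^{1/2}\le(1-\alpha)s_P+\alpha s_W$. Jensen's inequality gives the lower bound. Equality holds for $Z=\xi\,(s_P,s_W)$, where $\xi$ is a uniform random sign. ∎

Retuning does not repair this example. Take $\Sigma=I$ and $s_P=s_W=s\to\infty$. By (1), every plug-in policy has $\|U\|\le\varphi(s)$. But the sign of $X_P+X_W$ equals $\xi$ with probability tending to one. So the optimal frontier approaches the oracle's, while the plug-in frontier shrinks to the origin.

## 6 Arbitrary Scores and Many Objectives

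We now drop all shape assumptions on the true scores and allow $k$ objectives. Let $X=Y+Z\in\mathbb R^k$, where the $2k$ coordinates of $Y$ and $Z$ are independent and each $Y_i$ has mean zero. For objective weights $c\in\mathbb R^k_+$, put
$$\mathrm{OPT}=\sup_\tau\mathbb E[(c\cdot Y)\tau(X)],\qquad \mathrm{PLUG}=\sup_{a\ge0,\ a\ne0}\mathbb E[(c\cdot Y)\tau_a(X)].$$
The *worst-case ratio* for a class of errors is the infimum of $\mathrm{PLUG}/\mathrm{OPT}$ over all such instances with $\mathrm{OPT}>0$.

**Theorem 6.1 (Unimodal errors).** For errors with symmetric unimodal densities, the worst-case ratio is exactly $1/(2k)$ for every $k\ge1$.

For profit and welfare the ratio is thus $1/4$. The guarantee comes from using one score and ignoring the rest, so in the worst case a weighted sum adds nothing. With Gaussian errors it adds a good deal.

**Theorem 6.2 (Gaussian errors).** For centered Gaussian errors with arbitrary positive variances, the worst-case ratio is
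$$(1+o(1))\sqrt{\frac{\log k}{\pi k}}\qquad(k\to\infty).$$

In the extremal instances, each objective is occasionally very large, by about $\sqrt{2\log k}$ standard deviations of its error. Such a value is visible in the maximum of the scores but is diluted in their sum. The theorem shows that no other independent mean-zero distributions are asymptotically worse. Both proofs are in Appendix B.

## 7 Conclusions

Calibration makes plug-in policies optimal, but they remain approximately optimal under much weaker conditions on the predictors.

- For two objectives, under the hypotheses of Section 4, retuning the weights secures $1-1/e$ of each optimal trade-off, however large the errors.
- This constant cannot be improved, even for independent Gaussian true scores.
- With many independent objectives of arbitrary distribution, the guaranteed fraction vanishes, even for Gaussian errors.

These results have limitations. All of them concern centered scores, and they do not address the cost of tuning the weights from a sample. We also leave open whether Corollary 4.2 extends to all symmetric distributions of the true scores.

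## A Proofs for Two Objectives

Throughout this appendix, $c_*=1-1/e$.

### A.1 Proof of Theorem 4.1

The only real decisions concern individuals whose two scores have opposite signs. In the following lemma, $A$ and $B$ are the magnitudes of those scores, and $r$ is the probability that a policy sides with profit.

**Lemma A.1.** Let $(A,B)$ have a log-concave density $f$ on $\mathbb R_+^2$ that is nonincreasing in each coordinate and satisfies
$$f(s,u')f(t,u)\ge f(s,u)f(t,u')\qquad(s<t,\ u<u').\tag{2}$$
Put $R_\alpha=\{(1-\alpha)A\ge\alpha B\}$. For every measurable $r=r(A,B)\in[0,1]$, there is an $\alpha\in[0,1]$ such that for all $a,b\ge0$,
$$\mathbb P(R_\alpha,\ A>a)\ge c_*\,\mathbb E[r;\ A>a],\tag{3}$$
$$\mathbb P(R_\alpha^c,\ B>b)\ge c_*\,\mathbb E[1-r;\ B>b].\tag{4}$$

*Proof.* Let $F_P$ be the set of $\alpha$ for which (3) fails for some $a$, and define $F_W$ likewise from (4). The left sides are continuous in $\alpha$, so both sets are open in $[0,1]$. Also $0\notin F_P$ and $1\notin F_W$. If the sets are disjoint, then by connectedness they cannot cover $[0,1]$, and the lemma follows.

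Suppose instead that some $\alpha$ lies in both, with witnesses $a$ and $b$. Then $0<\alpha<1$. The hypotheses are preserved by rescaling the coordinates, so we may assume $R_\alpha=\{A\ge B\}$. They are also preserved by exchanging $A$ with $B$ and $r$ with $1-r$, so we may assume $a\ge b$.

*A lower bound.* Let $E=\{A>a\}\cup\{B>b\}$. Adding the two failed inequalities gives
$$\mathbb P(A\ge B,\ A>a)+\mathbb P(B>A,\ B>b)<c_*\,\mathbb P(E).$$
The two events on the left are disjoint subsets of $E$. Since $a\ge b$, the rest of $E$ is $\{b<B\le A\le a\}$. Therefore $a>0$, and
$$\mathbb P(b<B\le A\le a)>\mathbb P(E)/e\ge\mathbb P(B>b)/e.\tag{5}$$

*An upper bound.* The failure of (3) implies $\mathbb P(B>A\mid A>a)>1/e$. So there is a $t>a$, at which $A$ has positive density, with $\mathbb P(B>a\mid A=t)>1/e$.

Fix $s\in(0,a]$. The density of $A$ is nonincreasing, hence positive at $s$. Integrating (2) over $u\le a<u'$ gives
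$$\mathbb P(B>a\mid A=s)\ge\mathbb P(B>a\mid A=t)>1/e.$$
By (F1), the conditional survival function of $B$ is log-concave, and it equals $1$ at zero. Hence $\mathbb P(B>s\mid A=s)\ge e^{-s/a}$. The events $\{B>b\}$ and $\{B\le s\}$ are negatively correlated under any law of $B$, so
$$\mathbb P(b<B\le s\mid A=s)\le(1-e^{-s/a})\,\mathbb P(B>b\mid A=s).$$

The function $g(s)=\int_b^\infty f(s,u)\,du$ is nonincreasing. The function $1-e^{-s/a}$ is increasing and has average $1/e$ on $[0,a]$. Chebyshev's integral inequality now gives
$$\mathbb P(b<B\le A\le a)\le\int_0^a(1-e^{-s/a})\,g(s)\,ds\le\frac1e\int_0^ag(s)\,ds\le\frac{\mathbb P(B>b)}e .$$
This contradicts (5). ∎

*Proof of Theorem 4.1.* Let $q$ be the density of $X$. For $s,u\ge0$, put $q_\pm(s,u)=q(s,\pm u)$. Total positivity and symmetry give
$$q_+(s,u)^2=q(s,u)\,q(-s,-u)\ge q(s,-u)\,q(-s,u)=q_-(s,u)^2.$$
So $q$ is at least $q_-(s,u)$ at all four corners of $[-s,s]\times[-u,u]$. By log-concavity the same holds on the whole rectangle. Thus $q_-$ is nonincreasing in each coordinate.

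The function $q_-$ is also log-concave, and total positivity of $q$ gives (2). Its integral is positive, because the origin is interior to the support of $q$. After normalization, it therefore satisfies the hypotheses of Lemma A.1.

Now take a policy $\tau$ and replace it by $\frac12\big(\tau(x)+1-\tau(-x)\big)$. This preserves both utilities, since $q$ is even and $\mu_P,\mu_W$ are odd. Next set the policy to $1$ on the positive quadrant and to $0$ on the negative quadrant. This lowers neither utility.

Write $r(s,u)$ for the value of the resulting policy at $(s,-u)$. Its value at $(-s,u)$ is $1-r(s,u)$. Summing over quadrants, its utilities are
$$U_P=\iint\mu_P(s)\,(q_+-q_-)+2\iint\mu_P(s)\,r\,q_-,$$
$$U_W=\iint\mu_W(u)\,(q_+-q_-)+2\iint\mu_W(u)\,(1-r)\,q_-,$$
where the integrals are over $\mathbb R_+^2$. The same formulas hold for $\tau^{\rm plug}_\alpha$, with $r$ replaced by the indicator of $R_\alpha$.

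The first term in each formula is nonnegative and does not depend on the policy. On $\mathbb R_+$, the functions $\mu_P$ and $\mu_W$ are nonnegative and nondecreasing. Up to null sets, each is therefore an integral of indicators of rays $(a,\infty)$.

Choose $\alpha$ by Lemma A.1, which involves only $q$ and $r$. Integrating (3) and (4) over these rays shows that $\tau^{\rm plug}_\alpha$ retains at least the fraction $c_*$ of each second term. ∎

### A.2 Proof of Theorem 4.3

Let $\varphi_\Sigma$ be the density of $Y$. The density $q(x)=\mathbb E\varphi_\Sigma(x-Z)$ of $X$ is smooth, positive, symmetric and log-concave. It vanishes at infinity and has an integrable gradient. Since $y\,\varphi_\Sigma(y)=-\Sigma\nabla\varphi_\Sigma(y)$, we have $q(x)\,\mathbb E[Y\mid X=x]=-\Sigma\nabla q(x)$. Hence
$$U(\tau)=\Sigma\,b(\tau),\qquad b(\tau)=-\int\tau\,\nabla q .$$

Given $\tau$ with $b(\tau)\ne0$, let $a=b(\tau)/\|b(\tau)\|$, and let $d$ be a unit vector orthogonal to $a$. Integrating over the half-plane $\{a\cdot x\ge0\}$ gives
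$$b(\tau_a)=a\int_{\mathbb R}q(xd)\,dx .$$
For part 1, it suffices to show that this integral is at least $c_*\|b(\tau)\|$. Choose $x_0>0$ with $q(x_0d)=q(0)/e$. We compare both quantities with $2x_0q(0)$.

*The linear policy.* By log-concavity, $q(xd)\ge q(0)e^{-|x|/x_0}$ for $|x|\le x_0$. So
$$\int_{\mathbb R}q(xd)\,dx\ge c_*\cdot2x_0q(0).\tag{6}$$

*The given policy.* Log-concavity implies $d\cdot\nabla q(x_0d)<0$. We can therefore choose $\lambda\in\mathbb R$ so that $v=a+\lambda d$ is orthogonal to $\nabla q(x_0d)$. Put
$$M(x)=\sup_{s\in\mathbb R}q(xd+sv).$$
The map $(x,s)\mapsto xd+sv$ preserves area. Along each line in direction $v$, the function $q$ is unimodal and vanishes at both ends, so its total decrease is $M(x)$. Thus
$$\|b(\tau)\|=v\cdot b(\tau)\le\int\max(-\partial_vq,0)=\int_{\mathbb R}M(x)\,dx .$$

The function $M$ is even and log-concave, with maximum $M(0)=q(0)$. By the choice of $v$, the point $s=0$ maximizes $q(x_0d+sv)$, so $M(x_0)=q(0)/e$.

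The convex function $\log(q(0)/M)$ therefore has a supporting line $1+\kappa(x-x_0)$ at $x_0$, with $\kappa\ge1/x_0$. It follows that
$$\int_0^\infty M\le q(0)\int_0^\infty\min\big(1,e^{-1-\kappa(x-x_0)}\big)\,dx=q(0)\Big(x_0-\frac1\kappa+\frac1\kappa\Big)=x_0q(0).$$
So $\|b(\tau)\|\le2x_0q(0)$. Together with (6), this proves part 1.

For part 2, the joint density of $(X,Y)$ is $\varphi_\Sigma(y)f_{Z_P}(x_1-y_1)f_{Z_W}(x_2-y_2)$, which is totally positive. By (F2), $\tau^{\rm opt}_\alpha$ is nondecreasing in both scores. Integration by parts along each coordinate gives $b(\tau^{\rm opt}_\alpha)\ge0$.

This vector is nonzero. Indeed, $U_\alpha(\tau^{\rm opt}_\alpha)$ is the integral of the negative part of a directional derivative of $q$, which is positive. Hence $a\ge0$. ∎

## B Proofs for Many Objectives

Fix a policy $\tau$, and define
$$h_i(x)=\mathbb E[\tau(X)\mid X_i=x]-\mathbb E\tau(X),\qquad H_i(y)=\mathbb Eh_i(y+Z_i).$$
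Here $h_i$ is defined for every $x$ by integrating out the other coordinates. Its values lie in an interval of length one that contains zero. By independence and $\mathbb EY_i=0$, the utility of objective $i$ is
$$u_i:=\mathbb E[Y_i\tau(X)]=\mathbb E[Y_ih_i(X_i)]=\mathbb E\big[Y_i\,(H_i(Y_i)-H_i(0))\big].\tag{7}$$

### B.1 Proof of Theorem 6.1

**The guarantee.** For a symmetric unimodal density, the total variation distance between $Z_i$ and $Z_i+y$ is $\mathbb P(|Z_i|\le|y|/2)$. This bounds $|H_i(y)-H_i(0)|$. By (7),
$$u_i\le\mathbb E\big[|Y_i|\,\mathbb I(|Z_i|\le|Y_i|)\big]=2\,\mathbb E[Y_i\,\mathbb I(X_i\ge0)].\tag{8}$$
The equality uses the symmetry of $Z_i$ and $\mathbb EY_i=0$.

The plug-in policy $\mathbb I(X_i\ge0)$ gives zero utility to every other objective. So $c_iu_i\le2\,\mathrm{PLUG}$ for each $i$, and $\mathrm{OPT}\le2k\,\mathrm{PLUG}$.

**The example.** Take $c=(1,\dots,1)$ and $Y_i=B_i-\eta$, where $B_i$ is Bernoulli with mean $\eta$. With probability $\gamma$, the error $Z_i$ is *narrow*, meaning uniform on $[-\frac14,\frac14]$. Otherwise it is *wide*, meaning uniform on $[-R,R]$. For any policy,
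$$u_i=\eta(1-\eta)\Delta_i,\qquad\Delta_i=\mathbb E[\tau\mid B_i=1]-\mathbb E[\tau\mid B_i=0].$$
Let $\eta\to0$ and $R\to\infty$. The policy that selects when some $X_i$ lies in $[\frac12,\frac32]$ has $\Delta_i\to\gamma$ for every $i$.

For a plug-in policy, scale the largest weight to be $a_j=1$. Then
$$\Delta_i=\mathbb P(-a_i\le a\cdot X<0\mid B_i=0).$$
If $Z_i$ or $Z_j$ is wide, this event has conditional probability at most $1/(2R)$. So $\Delta_i\le\gamma^2+1/(2R)$ for $i\ne j$.

Given that $Z_j$ is narrow, $a\cdot Z$ is symmetric with density at most $2$. Since $a\cdot X\ge a\cdot Z-k\eta$, we get $\Delta_j\le\gamma(\frac12+2k\eta)+1/(2R)$.

The limiting ratio is thus at most $\big(\gamma/2+(k-1)\gamma^2\big)/(k\gamma)$. This tends to $1/(2k)$ as $\gamma\to0$. ∎

### B.2 Proof of Theorem 6.2

By rescaling the coordinates and the weights, we may assume $Z\sim\mathcal N(0,I)$. Put $L=\sqrt{2\log k}$, so that the claimed ratio is $(1+o(1))\,\varphi(0)L/\sqrt k$.

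**The example.** Take $c=(1,\dots,1)$ and $Y_i=m(B_i-\eta)$. Here $B_i$ is Bernoulli with mean $\eta=k^{-2}$, and $m=L+\sqrt L$. Then $u_i=m\eta(1-\eta)\Delta_i$, with $\Delta_i$ as above.

For a linear policy with $\|a\|=1$, we have $\Delta_i\le\varphi(0)\,m|a_i|$. So $\sum_i\Delta_i\le\varphi(0)\,m\sqrt k$.

The policy $\mathbb I(\max_iX_i\ge L)$ selects with probability $1-o(1)$ given $B_i=1$. Given $B_i=0$, it selects with probability at most $k\eta+k(1-\Phi(L))=o(1)$. So it has $\sum_i\Delta_i=(1-o(1))k$, which gives the upper bound on the ratio.

**The guarantee.** Fix small constants $\eta,\delta>0$. We write $C_\eta$ for constants that depend only on $\eta$. Define
$$G(t)=\Phi(t)-\tfrac12,\qquad\psi(t)=t\,G(t),\qquad\ell_i(\kappa)=\mathbb E[Y_i\,G(\kappa Y_i)].$$
The function $\ell_i$ is nonnegative and nondecreasing on $\mathbb R_+$, and $\kappa\,\ell_i(\kappa)=\mathbb E\psi(\kappa Y_i)$. Since $G$ is concave on $\mathbb R_+$ and $G(1)>\frac13$,
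$$\tfrac13\min(t^2,|t|)\le\psi(t)\le\tfrac12|t|,\qquad\psi(\kappa t)\ge\kappa^2\psi(t)\quad(0\le\kappa\le1).\tag{9}$$
For random variables $V$ and $h$ with $|h|\le1$, splitting at $|V|=1$ and applying Cauchy–Schwarz gives
$$\mathbb E|Vh|\le\sqrt{3\,\mathbb E\psi(V)\,\mathbb Eh^2}+3\,\mathbb E\psi(V).\tag{10}$$

*Step 1: the case in which every signal is strong.* Suppose $\mathbb E\psi(Y_j)>\eta$ for all $j$, so that $\mathbb E|Y_j|>2\eta$. Normalize $\|c\|=1$ and put $y=c\cdot Y$. The policy $\tau_c$ has utility $\mathbb E\psi(y)$.

The Marcinkiewicz–Zygmund inequality for independent mean-zero summands states that $\mathbb E|y|\ge C^{-1}\,\mathbb E(\sum_jc_j^2Y_j^2)^{1/2}$, with $C$ absolute. By Jensen's inequality, this gives $\mathbb E|y|\ge2\eta/C$.

Now (10) with $h=1$ shows first that $\mathbb E\psi(y)\ge1/C_\eta$, and then that $\mathbb E|y|\le C_\eta\,\mathbb E\psi(y)$. Hence $\mathrm{OPT}\le\mathbb E|y|\le C_\eta\,\mathrm{PLUG}$, which suffices for large $k$.

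From now on, fix an index $j$ with $\mathbb E\psi(Y_j)\le\eta$.

*Step 2: choosing the weights.* For $n\ge1$, let $\kappa_{i,n}$ be the largest $\kappa\in(0,n^{-1/2}]$ with $\mathbb E\psi(\kappa Y_i)\le\eta/n$. We claim that for every set $J$ of $n$ objectives,
$$\mathrm{PLUG}\ge\theta\sum_{i\in J}c_i\,\ell_i(\kappa_{i,n}),\qquad\theta=1-2\sqrt{6\eta}-24\eta>0.\tag{11}$$

Set $a_i=\kappa_{i,n}$ on $J$ and $a_i=0$ elsewhere, and then increase $a_j$ until $\|a\|=1$. This gives $\sum_i\mathbb E\psi(a_iY_i)\le2\eta$. Let $S_i=\sum_{l\ne i}a_lY_l$. Split each summand at absolute value $1$ and center both parts. By (9),
$$\mathbb E|S_i|\le\sqrt{6\eta}+12\eta.$$

For $t>0$, the standard normal restricted to $[0,t]$ has mean below $1$. Therefore
$$\Phi(t+s)-\Phi(s)=\int_0^t\varphi(x)\,e^{-xs-s^2/2}\,dx\ge\big(1-|s|-s^2/2\big)\,G(t).$$
The left side is also nonnegative, so it is at least $(1-2|s|)G(t)$. Using this, its mirror image for $t<0$, and the independence of $Y_i$ and $S_i$,
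$$\mathbb E[Y_i\tau_a(X)]=\mathbb E\big[Y_i\big(\Phi(a_iY_i+S_i)-\Phi(S_i)\big)\big]\ge(1-2\,\mathbb E|S_i|)\,\ell_i(a_i)\ge\theta\,\ell_i(a_i).$$
Summing over $i$ proves (11).

*Step 3: objectives with large influence.* Fix any policy and put $v_i=\mathbb Eh_i(X_i)^2$. The $h_i(X_i)$ are projections of $\tau(X)$ onto orthogonal subspaces, so $\sum_iv_i\le1$.

For each $i$ and $n$, at least one of two cases holds. If $\mathbb E\psi(\kappa_{i,n}Y_i)=\eta/n$, then (7) and (10) give
$$u_i\le\big(\sqrt{3nv_i/\eta}+3\big)\,\ell_i(\kappa_{i,n}).\tag{12}$$
If $\kappa_{i,n}=n^{-1/2}$, then (8) and (9) give
$$u_i\le2\,\mathbb E\psi(Y_i)\le2\sqrt n\,\ell_i(\kappa_{i,n}).$$

The set $J=\{i:v_i>k^{\delta-1}\}$ has at most $k^{1-\delta}$ elements. If it is nonempty, apply these two bounds and (11) with $n=|J|$. In either case,
$$\sum_{i\in J}c_iu_i\le C_\eta\,k^{(1-\delta)/2}\,\mathrm{PLUG}.\tag{13}$$

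*Step 4: the remaining objectives.* Put $M=(1-2\delta)L$. We claim that for large $k$, depending only on $\eta$ and $\delta$, every $i\notin J$ satisfies
$$u_i\le\frac{\ell_i(\kappa_{i,k})}{G(M/\sqrt k)}.\tag{14}$$
The factor $1/G(M/\sqrt k)$ has order $\sqrt{k/\log k}$. If (12) applies with $n=k$, its factor is at most $C_\eta k^{\delta/2}$, and (14) follows.

Otherwise $\kappa_{i,k}=k^{-1/2}$. Then (9) and Markov's inequality give $\mathbb P(|Y_i|>1)\le3\eta\le\frac12$. So the density of $X_i$ at $x$ is at least $\frac12\varphi(|x|+1)$.

Let $|y|\le M$. On the event $|Z_i|\le\delta L-1$, we have $|y+Z_i|+1\le(1-\delta)L$. Comparing the density of $y+Z_i$ with that of $X_i$ on this range gives
$$\mathbb Eh_i(y+Z_i)^2\le\mathbb P(|Z_i|>\delta L-1)+2v_i\,e^{(1-\delta)^2L^2/2}\le k^{-\delta^2/2}+2k^{-\delta+\delta^2}.$$
Since $H_i'(y)=\mathbb E[Z_ih_i(y+Z_i)]$, Cauchy–Schwarz gives $|H_i'|\le1/M$ on $[-M,M]$ for large $k$. The range of $H_i$ has length at most one. So for every real $y$,
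$$|H_i(y)-H_i(0)|\le\min\Big(\frac{|y|}M,1\Big)\le\frac{G(|y|/\sqrt k)}{G(M/\sqrt k)},$$
where the last step uses that $G$ is increasing and concave on $\mathbb R_+$. Substituting in (7) proves (14).

*Step 5: conclusion.* Sum (14) over $i\notin J$, apply (11) to the set of all $k$ objectives, and add (13). This gives
$$\frac{\mathrm{OPT}}{\mathrm{PLUG}}\le\frac1{\theta\,G(M/\sqrt k)}+C_\eta k^{(1-\delta)/2}=\frac{1+o(1)}{\theta\,(1-2\delta)}\cdot\frac{\sqrt k}{\varphi(0)L},$$
uniformly over instances. Letting $k\to\infty$ and then $\eta,\delta\to0$ completes the proof. ∎
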